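# Near-Optimal Tail Bounds on the Generalization Error of Distributed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the margin generalization error of an average of $K$ linear classifiers, each trained on its own $n$ samples by an arbitrary algorithm. For features of norm at most $B$ and margin $\theta$, Sefidgaran, Chor and Zaidi gave the tail bound $\tilde{\mathcal O}\big(B/(\theta K\sqrt n)+\sqrt{\log(1/\delta)/n}\big)$. We improve it to

$$
\tilde{\mathcal O}\left(\frac{B}{\theta K^{3/2}\sqrt n}+\frac{\big(B\log(e/\delta)/\theta\big)^{1/3}}{K^{2/3}\sqrt n}+\sqrt{\frac{\log(e/\delta)}{nK}}+\frac{B^2}{\theta^2K^2n}\right).
$$

We prove a lower bound that matches this up to logarithmic factors whenever $n\ge K^{2/3}$ or $K\le B/(4\theta)$. The cube-root term is necessary even for parameters at which the expected generalization error of every algorithm is non-positive. The upper bound is obtained by compressing groups of clients at a sequence of scales, and by using an isoperimetric inequality to charge the resulting distortion to the margin.

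## 1 Introduction

One way to explain why a learning algorithm generalizes is to show that its output has a short description. Mutual information bounds [1, 2] make this precise, and the rate-distortion approach of [3] allows the description to be lossy. Large-margin linear classifiers suit this approach, because the margin absorbs a small distortion. For a single learner, their worst-case generalization error is known up to constants [4, 5].

The picture is less complete when several clients train models that a server then averages. Information-theoretic bounds for this setting appear in [6], and gains from averaging are shown for structured losses in [7, 8]. For distributed support vector machines (DSVM) with the 0-1 loss, Sefidgaran, Chor and Zaidi [9] compress one client at a time. Their tail bound has a complexity term of order $B/(\theta K\sqrt n)$, up to logarithms, and a confidence term $\sqrt{\log(1/\delta)/n}$. Extensions to several rounds [10] and to Markovian data [11] keep this polynomial dependence on $K$. Kavian et al. [12] treat heterogeneous clients and obtain faster rates when the empirical risk is small. Their conditional mutual information tail bound divides $\log(1/\delta)$ by $nK$, but retains a term of order $\sqrt{\log(n)/n}$. Uniform stability, even in the logarithm-free form of [13], gives a term $B\log(1/\delta)/(K\theta)$ that does not decrease with $n$.

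In this work, we bound the tail of the DSVM generalization error under the same assumptions as [9]. Our upper bound (Theorem 4) implies the tail bound of [9] and improves both of its terms, by factors as large as $\sqrt K$ up to logarithms. Our lower bound (Theorem 5) shows that only logarithmic improvements remain, unless $n<K^{2/3}$ and $K>B/(4\theta)$ hold together. The upper bound rests on two general results. Theorem 2 controls any function of short local messages. Theorem 3 predicts the sign of a sum of independent random functions from a few evaluations.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\mu f=\int f\,d\mu$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_k$ is the $k$-th standard basis vector. All functions are assumed jointly measurable in their arguments and in the underlying randomness.

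## 2 Preliminaries and problem setup

**Problem setup.** Let $\mu$ be a distribution on $\mathcal Z$. Client $i\in[K]$ holds $S_i\sim\mu^{\otimes n}$ and computes $W_i$ from $S_i$ and private randomness. The datasets and the private random seeds are all independent. Let $N=nK$, and let $\hat\mu$ be the empirical distribution of all $N$ samples.

In DSVM, $Z=(X,Y)\in\mathbb R^d\times\{-1,+1\}$ and $W_i\in\mathbb R^d$, with

$$
\|X\|\le B,\qquad \|W_i\|\le1\qquad\text{almost surely.}\tag{1}
$$

The local algorithms are otherwise arbitrary. The server outputs $\overline W=\frac1K\sum_iW_i$. For a margin $\theta>0$, its generalization error is

$$
\mathrm{gen}_\theta=\mu\{y\langle x,\overline W\rangle<0\}-\hat\mu\{y\langle x,\overline W\rangle<\theta\}.
$$

Throughout, let

$$
r=\Big(\frac{B}{K\theta}\Big)^2,\qquad \Lambda=\log(2N).
$$

The result that we improve is the following.

**Theorem 1** ([9, Theorem 5, part i]). *Under (1), with probability at least $1-\delta$,*

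$$
\mathrm{gen}_\theta\le\mathcal O\left(\frac1{nK\sqrt K}+\sqrt{\frac{r\log(nK\sqrt K)\log\max(K\theta/B,2)+\log(1/\delta)}{n}}\right).
$$

## 3 Information-theoretic tail bounds

The results of this section hold on any data space $\mathcal Z$.

### 3.1 Functions of local messages

**Theorem 2.** *Partition the clients into $J$ groups of size at most $2K/J$. Suppose that group $j$ computes, from its own data and randomness, a message $M_j$ taking at most $e^b$ values. Let $f:\mathcal Z\to[-1,1]$ be determined by $(M_1,\dots,M_J)$. Then for every fixed $\lambda\in(0,1]$ and $t>0$, with probability at least $1-5e^{-t}$,*

$$
\mu f-\hat\mu f\le6\lambda\,\mu(f^2)+\frac{47(b+t)}{\lambda N}+\frac{10Jb}{N}.
$$

The theorem is proved in Appendix A.1. A union bound over all message tuples would put $Jb$ in the middle term. Here that term depends only on the length of one message.

### 3.2 Predicting the sign of a sum

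Let $\zeta_1,\dots,\zeta_J$ be independent random functions on $\mathcal Z$, with values in a fixed finite subset of an interval of length $h$. For a deterministic function $\kappa$, define

$$
\chi=\mathbb 1\Big\{\sum\nolimits_j\zeta_j<\kappa\Big\},\qquad \omega=\mu\Big\{\kappa-h\le\sum\nolimits_j\zeta_j<\kappa\Big\}.
$$

Thus $\omega$ is the random mass of the points just below the threshold.

**Theorem 3.** *Let $Z'_1,\dots,Z'_T$ be i.i.d. from $\mu$ and independent of the $\zeta_j$. There is a function $f:\mathcal Z\to[0,1]$, determined by these probe points and the values $\zeta_j(Z'_k)$, such that for every $t>0$, with probability at least $1-4e^{-t}$,*

$$
\mu|f-\chi|\le C\sqrt J\,\Big(\omega+\frac tT\Big).
$$

The theorem is proved in Appendix A.2. The bound involves the realized value of $\omega$, so it can later be offset by the margin on the same realization.

## 4 Distributed support vector machines

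For $t\ge1$, define

$$
\Phi_0(t)=\sqrt{\frac rN}+\sqrt{\frac{(Krt^2)^{1/3}}{N}}+\sqrt{\frac tN},\qquad \Phi(t)=\Phi_0(t)+\frac rn .
$$

With $t=\log(e/\delta)$, the four terms of $\Phi(t)$ are those displayed in the abstract.

**Theorem 4.** *Assume (1), in any dimension $d$. Let $\delta\in(0,1)$, $t=\log(e/\delta)$ and $R=Kr\Lambda$.*

*i) For every fixed $J\in[K]$, with probability at least $1-\delta$,*

$$
\mathrm{gen}_\theta\le C\left(\sqrt{\frac{R/J+\sqrt J\,t\log(2J)}{N}}+\frac{R\log(2J)}{N}\right).\tag{2}
$$

*In particular, with probability at least $1-\delta$,*

$$
\mathrm{gen}_\theta\le C\Big(\sqrt\Lambda\,\Phi_0(t)+\Lambda^2\,\frac rn\Big).\tag{3}
$$

*ii) Moreover, $\mathbb E[\max(\mathrm{gen}_\theta,0)]\le C\Lambda^2\,\Phi(1)$.*

The proof is in Appendix A.3. The parameter $J$ is a number of groups, used only in the analysis. Each group can describe the sum of its models, to within a fraction of the margin, in about $R/J$ nats. The errors of the $J$ descriptions add up and may exceed the margin. Theorem 3 shows that the resulting uncertainty about the labels costs about $\sqrt J\,t$ further nats, unless many points fall inside the margin. Such points increase the margin loss without increasing the 0-1 risk, and so they reduce $\mathrm{gen}_\theta$. Balancing $R/J$ against $\sqrt J\,t$ gives the cube root.

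**Theorem 5.** *Let $n,K\ge1$, $0<\theta\le B$, $0<\delta\le1/100$ and $t=\log(e/\delta)$. There exist a dimension, a distribution and local algorithms satisfying (1) such that, with probability greater than $\delta$,*

$$
\mathrm{gen}_\theta\ge c\min\Big\{1,\ \Phi_0(t)+\frac rn\,\mathbb 1\{K\theta\le B/4\}\Big\}.
$$

*If $K\theta\le B/4$ or $n\ge K^{2/3}$, the right-hand side is at least a universal constant times $\min\{1,\Phi(t)\}$.*

This theorem is proved in Appendix A.4.

**Remark 1.** Since $\mathrm{gen}_\theta\le1$, the choice $J=1$ in (2) gives $C\sqrt{r\Lambda/n+t/(nK)}$. For $N\ge2$ and $\delta\le1/2$, this already implies Theorem 1, with the confidence term divided by $\sqrt K$. For $\delta=1/100$ and $n\ge Kr$, the term $r/n$ is at most $\sqrt{r/N}$, and Theorems 4 and 5 give the following comparison up to logarithms.

| Number of clients | Theorem 1 | Worst-case rate |
|---|---|---|
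| $K\le(B/\theta)^{4/5}$ | $(B/\theta)K^{-1}n^{-1/2}$ | $(B/\theta)K^{-3/2}n^{-1/2}$ |
| $(B/\theta)^{4/5}\le K\le(B/\theta)^2$ | $\max\{B/(\theta K),1\}\,n^{-1/2}$ | $(B/\theta)^{1/3}K^{-2/3}n^{-1/2}$ |
| $K\ge(B/\theta)^2$ | $n^{-1/2}$ | $K^{-1/2}n^{-1/2}$ |

In the first range, the gain over the centralized rate $B/(\theta\sqrt N)$ is a factor $1/K$. The gain obtained in [9] is about $1/\sqrt K$.

**Remark 2.** The tail behaves differently from the mean. If $K\theta\ge2B$, replacing $W_i$ by an independent copy changes every margin by at most $\theta$ and makes the aggregate independent of $S_i$. This replacement argument, as in [14], shows that $\mathbb E[\mathrm{gen}_\theta]\le0$ for all local algorithms. Yet at $K\theta=2B$ with $K\ge2$, Theorem 5 gives $\mathrm{gen}_\theta\ge cK^{1/6}/\sqrt N$ with constant probability. This exceeds the sampling error $1/\sqrt N$ by an unbounded factor.

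## 5 Concluding remarks

We determined the worst-case tail of the DSVM generalization error up to logarithmic factors when $n\ge K^{2/3}$ or $K\theta\le B/4$. The worst case is taken over distributions and local algorithms, so a particular solver or a small empirical risk may allow better bounds. Three questions remain open: (i) whether the term $r/n$ is needed when $n<K^{2/3}$ and $K\theta>B/4$, (ii) which logarithmic factors are necessary, and (iii) what the corresponding rates are for heterogeneous clients and for several rounds.

## Appendix A. Proofs

We use a standard martingale bound. Let $X_1,X_2,\dots$ be a finite adapted sequence with $|X_k|\le1$, and let $\mathbb E_k$ denote conditional expectation given the past before step $k$. Let $\lambda\in(0,1]$. Since $e^u\le1+u+u^2$ for $|u|\le1$, Markov's inequality gives, with probability at least $1-e^{-t}$,

$$
\sum_k(X_k-\mathbb E_kX_k)\le\lambda\sum_k\mathbb E_kX_k^2+t/\lambda.\tag{4}
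$$

If $X_k\in[0,1]$, apply (4) to $X_k$ with $\lambda=1$ and to $-X_k$ with $\lambda=1/2$. Each of the following then holds with probability at least $1-e^{-t}$:

$$
\sum_kX_k\le2\sum_k\mathbb E_kX_k+t,\qquad \sum_k\mathbb E_kX_k\le2\sum_kX_k+4t.\tag{5}
$$

### A.1 Proof of Theorem 2

We reveal the messages first, which fixes $f$ but biases the samples. We then show that the biases of different groups largely cancel.

**The bias caused by the messages.** Denote the samples of group $j$ by $Z_{j1},\dots,Z_{jn_j}$, where $n_j\le2N/J$. Let

$$
p_{jl}(m\mid z_1,\dots,z_l)=\mathbb P(M_j=m\mid Z_{j1}=z_1,\dots,Z_{jl}=z_l),\qquad
\rho_{jl}(z)=\frac{p_{jl}(M_j\mid Z_{j1},\dots,Z_{j,l-1},z)}{p_{j,l-1}(M_j\mid Z_{j1},\dots,Z_{j,l-1})}.
$$

Let $\mathcal H$ be the filtration that reveals all messages and then the samples in lexicographic order. Since the groups are independent, $\rho_{jl}$ is the $\mu$-density of $Z_{jl}$ given its past in $\mathcal H$.

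Put $h_{jl}=\mu\big((\sqrt{\rho_{jl}}-1)^2\big)$ and $H=\sum_{j,l}h_{jl}$. The conditional mean of $\rho_{jl}(Z_{jl})^{-1/2}$ is $\mu\sqrt{\rho_{jl}}=1-h_{jl}/2\le e^{-h_{jl}/2}$. Hence $\Pi=\prod_{j,l}\rho_{jl}(Z_{jl})$ satisfies $\mathbb E[e^{H/2}\Pi^{-1/2}]\le1$. By telescoping, $\Pi\le\prod_j1/p_{j0}(M_j)$, so $\mathbb E\Pi\le e^{Jb}$. Two applications of Markov's inequality give, with probability at least $1-2e^{-t}$,

$$
H\le Jb+3t.\tag{6}
$$

Since $\rho\le2+2(\sqrt\rho-1)^2$, every function $g$ with $|g|\le1$ satisfies

$$
\mu(\rho_{jl}g^2)\le2\mu(g^2)+2h_{jl}.\tag{7}
$$

Let $v_j=\sum_l(1-\rho_{jl})$ and $u_j=v_1+\dots+v_j$, with $u_0=0$. Apply (4) in $\mathcal H$ to the variables $-f(Z_{jl})$ and use (7). With probability at least $1-e^{-t}$,

$$
N(\mu f-\hat\mu f)\le\mu(u_Jf)+2\lambda N\mu(f^2)+2H+t/\lambda.\tag{8}
$$

**A deterministic inequality.** We bound $u_Jf$ by a regret inequality, a technique developed for martingale tails in [15]. Let $\Psi_\tau(u)=\max_{|a|\le1}(au-\tau a^2)$. Its derivative is the maximizer, namely $u/(2\tau)$ clipped to $[-1,1]$. Therefore

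$$
\Psi_\tau(u+v)\le\Psi_\tau(u)+\Psi'_\tau(u)v+\min\{v^2/(4\tau),2|v|\}.
$$

Set $\tau_j=\lambda N+3\lambda(n_1+\dots+n_j)$ and $g_j=\Psi'_{\tau_j}(u_{j-1})$. The function $g_j$ depends only on groups $1,\dots,j-1$, and

$$
\Psi_{\tau_j}(u_{j-1})=g_ju_{j-1}-\tau_jg_j^2\le\Psi_{\tau_{j-1}}(u_{j-1})-3\lambda n_jg_j^2 .
$$

Combining the last two displays and summing over $j$ gives, pointwise on $\mathcal Z$,

$$
u_Jf-4\lambda Nf^2\le\Psi_{\tau_J}(u_J)\le\sum_j(g_jv_j-3\lambda n_jg_j^2)+\sum_j\min\Big\{\frac{v_j^2}{4\lambda N},2|v_j|\Big\}.\tag{9}
$$

**The two sums in (9).** For the first sum, write

$$
\sum_j\mu(g_jv_j)=\sum_{j,l}\big(\mu g_j-g_j(Z_{jl})\big)+\sum_{j,l}\big(g_j(Z_{jl})-\mu(\rho_{jl}g_j)\big).
$$

The first part is a martingale when each $M_j$ is revealed just after the samples of group $j$. The second part is a martingale in $\mathcal H$. By (4) and (7), with probability at least $1-2e^{-t}$,

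$$
\sum_j\mu(g_jv_j-3\lambda n_jg_j^2)\le2H+2t/\lambda.\tag{10}
$$

For the second sum, let $q_j=\sum_l(1-\sqrt{\rho_{jl}})^2$. The identity $1-\rho=2(1-\sqrt\rho)-(1-\sqrt\rho)^2$ gives $|v_j|\le2\sqrt{n_jq_j}+q_j$. Thus $v_j^2\le9n_jq_j$ where $q_j\le n_j$, and $|v_j|\le3q_j$ elsewhere. Since $\sum_j\mu q_j=H$, the second sum in (9) has integral at most $\big(6+9/(2\lambda J)\big)H$.

Together with (8)–(10), this yields

$$
N(\mu f-\hat\mu f)\le6\lambda N\mu(f^2)+\Big(10+\frac9{2\lambda J}\Big)H+\frac{3t}\lambda .
$$

Substituting (6) completes the proof. ∎

### A.2 Proof of Theorem 3

We use the following lemma, proved in Appendix A.5.

**Lemma 1.** *Let $V$ be a sum of $J$ independent random variables, each supported in an interval of length $h$. For $\kappa\in\mathbb R$ and $p=\mathbb P(V<\kappa)$,*

$$
p(1-p)\le\sqrt{2J}\;\mathbb P(\kappa-h\le V<\kappa).
$$

Let $\mathcal F_k$ be generated by $Z'_l$ and $\zeta_j(Z'_l)$, for $l\le k$ and $j\in[J]$. Define

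$$
p_k(z)=\mathbb P(\chi(z)=1\mid\mathcal F_{k-1}),\qquad f=\frac1T\sum_{k=1}^Tp_k,\qquad g_k=|p_k-\chi|.
$$

Let $I_k$ indicate that $Z'_k$ lies in the set defining $\omega$. Both $I_k$ and $g_k(Z'_k)$ are $\mathcal F_k$-measurable.

Once the probe points are fixed, conditioning on $\mathcal F_{k-1}$ imposes a separate condition on each $\zeta_j$. Hence the $\zeta_j$ remain independent, and $Z'_k$ is independent of them. Lemma 1, applied at each $z$, gives

$$
\mathbb E[g_k(Z'_k)\mid\mathcal F_{k-1}]=2\mu\big(p_k(1-p_k)\big)\le2\sqrt{2J}\;\mathbb E[I_k\mid\mathcal F_{k-1}].
$$

We now use (5) four times. In the first and last lines below, it is applied conditionally on $\zeta_1,\dots,\zeta_J$. In the middle two lines, it is applied in the filtration $(\mathcal F_k)$. With probability at least $1-4e^{-t}$,

$$
\begin{aligned}
T\mu|f-\chi|\le\sum_k\mu g_k&\le2\sum_kg_k(Z'_k)+4t\\
&\le8\sqrt{2J}\sum_k\mathbb E[I_k\mid\mathcal F_{k-1}]+6t\\
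&\le8\sqrt{2J}\Big(2\sum_kI_k+4t\Big)+6t\\
&\le8\sqrt{2J}\,(4T\omega+6t)+6t .
\end{aligned}
$$

Dividing by $T$ completes the proof. ∎

### A.3 Proof of Theorem 4

For $z=(x,y)$ and $G\subseteq[K]$, put

$$
\tilde z=\frac{yx}B,\qquad w_i=\frac{B}{K\theta}W_i,\qquad w_G=\sum_{i\in G}w_i,\qquad U(z)=\langle\tilde z,w_{[K]}\rangle .
$$

Then $\|\tilde z\|\le1$ and $\|w_i\|^2\le r$. With $\chi=\mathbb 1\{U<0\}$, we have $\mathrm{gen}_\theta=\mu\chi-\hat\mu\{U<1\}$. Fix $\varepsilon=1/6$ and $\eta=(2N)^{-2}$. The next lemma, proved in Appendix A.6, supplies the lossy descriptions.

**Lemma 2.** *For every nonempty $G\subseteq[K]$ and $\beta\in(0,1)$, there is a deterministic set $\mathcal C_G\subset\mathbb R^d$ with*

$$
\log|\mathcal C_G|\le C\big(|G|r\Lambda+\log(e/\beta)\big)
$$

*and the following property. With probability at least $1-\beta$, some $\hat w\in\mathcal C_G$ satisfies $|\langle\tilde z,\hat w-w_G\rangle|\le\varepsilon$ at every training sample of the clients in $G$, and also outside a set of $\mu$-measure at most $\eta$.*

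Let $\hat w_G$ be the first such codeword. If there is none, we say that the encoding fails and let $\hat w_G$ be the first element of $\mathcal C_G$. In both cases $\hat w_G$ is a function of the data and randomness of $G$.

**Step 1: choice of scales.** Let $J'$ be the largest power of two, at most $J$, that either equals $1$ or satisfies $J't\log(2J')\le R$. Either $J'>J/2$ or $R/J'\le2t\log(2J)$. In both cases, (2) for $J'$ implies (2) for $J$ with a larger constant. We may therefore assume that $J=2^s$, and that

$$
s=0\qquad\text{or}\qquad Jt\log(2J)\le R.\tag{11}
$$

Split $[K]$ repeatedly into nearly equal halves. At level $\ell\in\{0,\dots,s\}$ this gives $J_\ell=2^\ell$ groups, each of size at most $2K/J_\ell$. Put $t_\ell=t+s-\ell+2$. Then

$$
\sum_\ell10e^{-t_\ell}\le\delta,\qquad t_\ell\le Ct\,(J/J_\ell)^{1/4}.\tag{12}
$$

Encode each group of level $\ell$ using Lemma 2 with $\beta=e^{-t_\ell}/J_\ell$. At each level we will also apply Theorems 2 and 3, at most once each, with parameter $t_\ell$. By (12), with probability at least $1-\delta$, no encoding fails and all these applications succeed. The inequalities below are asserted on that event. We never condition on it.

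**Step 2: the gain from the margin.** Let

$$
f_0(z)=\mathbb 1\{\langle\tilde z,\hat w_{[K]}\rangle<5\varepsilon\},\qquad m=\mu|f_0-\chi|.
$$

At every training sample, $f_0\le\mathbb 1\{U<1\}$. Outside a set of measure $\eta$, we have $f_0\ge\mathbb 1\{U<4\varepsilon\}\ge\chi$. It follows that

$$
\mathrm{gen}_\theta\le(\mu-\hat\mu)f_0-m+2\eta,\qquad \mu\{0\le U<4\varepsilon\}\le m+\eta.\tag{13}
$$

If $s=0$, apply Theorem 2 to $f_0$ with one group, $b\le C(R+t)$ and $\lambda=\min\{1,\sqrt{(R+t)/N}\}$. Together with $\mathrm{gen}_\theta\le1$, this proves (2). Assume from now on that $s\ge1$.

**Step 3: a predictor at each level.** Fix $\ell\in[s]$. For each group $G$ of level $\ell$, let $\zeta_G(z)$ be a nearest point to $\langle\tilde z,w_G-\hat w_G\rangle$ in the grid $\{\varepsilon k/J_\ell:k\in\mathbb Z,\ |k|\le J_\ell\}$, with ties broken upward. Define

$$
U_\ell(z)=\sum_G\big(\langle\tilde z,\hat w_G\rangle+\zeta_G(z)\big),\qquad \chi_\ell=\mathbb 1\{U_\ell<3\varepsilon\}.
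$$

Outside a set of measure $J_\ell\eta$, we have $|U_\ell-U|\le\varepsilon$. Wherever this holds, each of the conditions $\chi_\ell\ne\chi$ and $\varepsilon\le U_\ell<3\varepsilon$ implies $0\le U<4\varepsilon$. By (13),

$$
\mu|\chi_\ell-\chi|\le m+1/N,\qquad \mu\{\varepsilon\le U_\ell<3\varepsilon\}\le m+1/N.
$$

Conditionally on the codewords of level $\ell$, the functions $\zeta_G$ are independent. They take values in $[-\varepsilon,\varepsilon]$ whether or not an encoding fails. Apply Theorem 3 under this conditional law, with

$$
h=2\varepsilon,\qquad \kappa(z)=3\varepsilon-\sum_G\langle\tilde z,\hat w_G\rangle,\qquad T_\ell=\Big\lceil\frac{R}{J_\ell\log(2J)}\Big\rceil .
$$

We obtain a function $f_\ell:\mathcal Z\to[0,1]$ such that

$$
\mu|f_\ell-\chi|\le C\sqrt{J_\ell}\,(m+1/N)+Ca_\ell,\qquad a_\ell:=\frac{J_\ell^{3/2}t_\ell\log(2J)}{R}.\tag{14}
$$

By the definition of $m$, (14) also holds for $\ell=0$.

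**Step 4: message lengths.** The probe points are independent of the clients, so we may fix them when applying Theorem 2. The function $f_\ell$ is then determined by one message from each group $G$ of level $\ell$. This message consists of $\hat w_G$ and, if $\ell\ge1$, the values of $\zeta_G$ at the $T_\ell$ probe points. By (11) and (12), the logarithm of the number of possible messages is at most

$$
C\big(R/J_\ell+t_\ell+\log J_\ell\big)+T_\ell\log(2J_\ell+1)\le CR/J_\ell,
$$

where $T_0=0$. Likewise, $t_\ell\le CR/J_\ell$.

A group of level $\ell<s$ can also compute the messages of its two halves. Hence Theorem 2 applies to $f_\ell-f_{\ell+1}$, with $J_\ell$ groups and $b\le CR/J_\ell$.

**Step 5: chaining.** As in chained information bounds [16], we use a telescoping sum:

$$
f_0=\sum_{\ell<s}(f_\ell-f_{\ell+1})+f_s .
$$

By (14), there is a universal $C_1\ge1$ such that

$$
\mu\big((f_\ell-f_{\ell+1})^2\big)\le C_1\sqrt{J_\ell}\,(m+1/N)+C_1a_\ell .
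$$

Apply Theorem 2 to this difference with the deterministic parameter

$$
\lambda_\ell=\min\Big\{\frac1{24C_1J_\ell},\ \sqrt{\frac{R}{J_\ell a_\ell N}}\Big\}.
$$

This gives

$$
\begin{aligned}
(\mu-\hat\mu)(f_\ell-f_{\ell+1})
&\le\frac{m+1/N}{4\sqrt{J_\ell}}+C\Big(\lambda_\ell a_\ell+\frac{R}{J_\ell\lambda_\ell N}+\frac RN\Big)\\
&\le\frac{m+1/N}{4\sqrt{J_\ell}}+C\Big(\sqrt{\frac{\sqrt{J_\ell}\,t_\ell\log(2J)}{N}}+\frac RN\Big).
\end{aligned}
$$

For $f_s$, Theorem 2 with $\lambda=\min\{1,\sqrt{R/(JN)}\}$ gives

$$
(\mu-\hat\mu)f_s\le C\Big(\sqrt{\frac R{JN}}+\frac RN\Big).
$$

Now add these inequalities. Since $\frac14\sum_{\ell\ge0}2^{-\ell/2}<1$, the terms containing $m$ are cancelled by the term $-m$ in (13). By (12), $\sqrt{J_\ell}\,t_\ell\le CtJ^{1/4}J_\ell^{1/4}$. The square-root terms from the levels $\ell<s$ are therefore bounded by a geometric series with sum at most $C\sqrt{\sqrt J\,t\log(2J)/N}$. This quantity also absorbs $1/N$ and $2\eta$. Finally, there are $s+1\le C\log(2J)$ terms $R/N$. This proves (2).

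For (3), choose $J=\max\{1,\min\{K,\lfloor(Kr/t)^{2/3}\rfloor\}\}$. Then

$$
\frac{Kr}J\le r+2(Krt^2)^{1/3},\qquad \sqrt J\,t\le t+(Krt^2)^{1/3},\qquad\log(2J)\le\Lambda .
$$

Part ii) follows by integrating (3), since $\Phi(t)\le\sqrt t\,\Phi(1)$ for $t\ge1$. ∎

### A.4 Proof of Theorem 5

It suffices to give an example for each term, truncated at $1$, and then to use the example for the largest term. Note that $t>5$.

Three of the examples use the following distribution, for a suitable integer $D$. The feature is $X=Be_k$ with $k$ uniform on $[D]$, and $Y$ is an independent fair sign. Let $n_{ik}$ be the number of samples of client $i$ at $Be_k$, and let $\Delta_{ik}$ be the sum of their labels. Let $\sigma_{ik}$ be the sign of $\Delta_{ik}$, with ties broken by independent fair coins. Put

$$
N_k=\sum_in_{ik},\qquad\Delta_k=\sum_i\Delta_{ik},\qquad u_k=\frac B\theta\langle e_k,\overline W\rangle .
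$$

If $|u_k|\ge1$ for every $k$, then the population risk is $1/2$ and no sample lies inside the margin. In that case,

$$
\mathrm{gen}_\theta=\frac F{2N},\qquad F:=\sum_k\mathrm{sign}(u_k)\Delta_k.\tag{15}
$$

**(a) The term $\sqrt{t/N}$.** Take $D=1$ and $W_i=e_1$. Then (15) holds, and $F$ is a sum of $N$ fair signs. Split these into $s=\min\{N,\lfloor t/3\rfloor\}$ blocks of size at least $N/(2s)$. By the Paley–Zygmund inequality and symmetry, a block of size $b$ has sum at least $\sqrt b/2$ with probability at least $3/32$. Hence $F\ge\sqrt{Ns/8}$ with probability at least $(3/32)^s\ge e^{-0.8t}>\delta$.

**(b) The term $r/n$, for $r\ge16$.** Here we use a different distribution. Let $Y=1$ and $X=B(e_0+e_k)/\sqrt2$, with $k$ uniform on $[2N]$. Put $q=\min\{n,\lfloor r/16\rfloor\}$. Let $\mathcal K_i$ be the set of indices of the first $q$ samples of client $i$, and take

$$
W_i=\frac1{\sqrt{2q}}\Big(\sum_{k\in\mathcal K_i}e_k-\frac{e_0}{2K}\Big).
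$$

Then $\|W_i\|\le1$. An index that lies in exactly $a$ of the sets $\mathcal K_i$ has margin $\theta\sqrt{r/(4q)}\,(a-1/2)$. This is negative for $a=0$ and at least $\theta$ for $a\ge1$. The population risk is therefore at least $1-q/(2n)$, and the empirical margin risk is at most $1-q/n$. Thus $\mathrm{gen}_\theta\ge q/(2n)$ always.

**(c) The term $\sqrt{r/N}$.** If $r<16$, this term is covered by (a). If $r\ge16$ and $Kr>n$, it is at most $r/n$ and is covered by (b).

Otherwise, take $D=K\lfloor r\rfloor\le n$. Assign $\lfloor r\rfloor$ indices to each client, and write $i(k)$ for the owner of index $k$. Let

$$
W_i=\lfloor r\rfloor^{-1/2}\sum_{k:\,i(k)=i}\sigma_{ik}e_k .
$$

Then $|u_k|\ge1$ for all $k$, so (15) holds. Write $F=F'+F''$ with $F'=\sum_k|\Delta_{i(k),k}|$. Condition on the features, the tie-breaking coins, and the labels that the owners see at their own indices. Then $F'$ is fixed, and $F''$ is a sum of at most $N\le nD$ independent fair signs.

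With $\nu=n/D\ge1$, we have $\mathbb E\Delta_{ik}^2=\nu$ and $\mathbb E\Delta_{ik}^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|\Delta_{ik}|\ge\sqrt\nu/2$. Hence

$$
\mathbb EF\ge\sqrt{nD}/2,\qquad\mathbb EF^2\le D^2\nu+N\le2nD .
$$

By the Paley–Zygmund inequality, $F\ge\sqrt{nD}/4$ with probability at least $1/32>\delta$. On this event, $\mathrm{gen}_\theta\ge\frac18\sqrt{\lfloor r\rfloor/N}$.

**(d) The cube-root term.** Take $D=\lfloor10^{-3}(Krt^2)^{1/3}\rfloor$. If $D<\max\{t,r,2304\}$, the term is covered by (a) and (c). If $D>N$, then $t>N$ or $r>1000n$, and (a) or (b) already gives a constant gap. So assume

$$
\max\{t,r,2304\}\le D\le N.
$$

The clients now vote on every index, as in the boosting attack of [17]. We add noise to the votes, and estimate the probability that no index falls inside the margin. With independent private fair signs $\tau_{ik}$, let

$$
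W_i=\frac12\sum_k\Big(\sqrt{\frac{n_{ik}}n}\,\sigma_{ik}+\frac{\tau_{ik}}{20\sqrt D}\Big)e_k .
$$

Then $\|W_i\|\le1$ and $u_k=\frac12\sqrt{r/n}\,(A_k+Q_k)$, where

$$
A_k=\sum_i\sqrt{n_{ik}}\,\sigma_{ik},\qquad Q_k=\frac1{20}\sqrt{\frac nD}\sum_i\tau_{ik}.
$$

Since $\mathbb E\sum_kN_k^2\le2N^2/D$, we have $\sum_kN_k^2\le4N^2/D$ with probability at least $1/2$. On this event, Hölder's inequality gives $\sum_k\sqrt{N_k}\ge\sqrt{ND}/2$. Condition on such features for the rest of the argument. The pairs $(u_k,\Delta_k)$ are then independent over $k$.

Let $E_k=\{|u_k|\ge1\}$. The noise in $u_k$ is $\alpha\sum_i\tau_{ik}$, where $\alpha=\sqrt{r/D}/40\le1$. Its atoms are $2\alpha$ apart and have mass at most $K^{-1/2}$ each. Therefore

$$
\mathbb P(E_k^c)\le\frac{1+1/\alpha}{\sqrt K}\le q:=80\sqrt{\frac D{Kr}} .
$$

The choice of $D$ gives $qD\le t/288$. Since $D\ge t$, also $q\le1/288$. Thus $E=\bigcap_kE_k$ has probability at least $(1-q)^D\ge e^{-t/144}$.

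Next, let $F_k=\mathrm{sign}(u_k)\Delta_k$, so that $\mathbb EF_k^2\le N_k$. We use Khintchine's inequality [18]: for independent fair signs, $\mathbb E|\sum_ia_i\sigma_i|\ge(\frac12\sum_ia_i^2)^{1/2}$. The variable $|\Delta_{ik}|$ is independent of all the signs $\sigma$ and $\tau$. Also, $\mathbb E[\sigma_{ik}\,\mathrm{sign}(u_k)]\ge0$ by monotonicity. Hence

$$
\begin{aligned}
\mathbb EF_k&=\sum_i\mathbb E|\Delta_{ik}|\;\mathbb E[\sigma_{ik}\,\mathrm{sign}(u_k)]\ge\frac1{\sqrt2}\,\mathbb E[A_k\,\mathrm{sign}(A_k+Q_k)]\\
&\ge\frac{\mathbb E|A_k|-2\mathbb E|Q_k|}{\sqrt2}\ge\frac{\sqrt{N_k}}2-\frac{\sqrt2}{20}\sqrt{\frac ND}.
\end{aligned}
$$

Summing over $k$ gives $\mathbb EF\ge\sqrt{ND}/6$.

Given $E$, the variables $F_k$ remain independent. By the Cauchy–Schwarz inequality,

$$
\big|\mathbb E[F_k\mid E_k]-\mathbb EF_k\big|=\frac{|\mathrm{Cov}(F_k,\mathbb 1_{E_k})|}{\mathbb P(E_k)}\le\sqrt{2qN_k}.
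$$

It follows that

$$
\mathbb E[F\mid E]\ge\frac{\sqrt{ND}}6-\sqrt{2qND}\ge\frac{\sqrt{ND}}{12},\qquad\mathrm{Var}(F\mid E)\le2N .
$$

By Chebyshev's inequality, $\mathbb P(F<\sqrt{ND}/24\mid E)\le1152/D\le1/2$. Removing the conditioning on the features and using (15), we obtain

$$
\mathbb P\Big(\mathrm{gen}_\theta\ge\tfrac1{48}\sqrt{D/N}\Big)\ge\tfrac14e^{-t/144}>\delta .
$$

This proves the first assertion. For the second, note that $K\theta\le B/4$ means $r\ge16$. If $r<16$ and $n\ge K^{2/3}$, the ratio of $r/n$ to the cube-root term is at most $r^{5/6}K^{1/3}/\sqrt n\le16$. ∎

### A.5 Proof of Lemma 1

We use Talagrand's inequality [19]. Let $A\subseteq\{0,1\}^J$ have uniform measure $\alpha$. For $a\in A$, let $h_A(a)$ be the number of neighbors of $a$ outside $A$, and set $h_A=0$ off $A$. Then

$$
\mathbb E\sqrt{h_A}\ge\sqrt2\,\alpha(1-\alpha).
$$

Since $h_A\le J$, this implies $2\alpha(1-\alpha)\le\sqrt{2J}\;\mathbb P(h_A>0)$.

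Draw two independent copies of each summand of $V$. For $a\in\{0,1\}^J$, let $V(a)$ be the sum that uses copy $a_j$ of summand $j$. Let $a$ be uniform and let $\bar a$ be its complement. Then $V(a)$ and $V(\bar a)$ are independent copies of $V$, so

$$
p(1-p)=\mathbb P\big(V(a)<\kappa\le V(\bar a)\big).
$$

Now condition on the copies and take $A=\{a:V(a)<\kappa\}$. The event on the right has conditional probability at most $\min\{\alpha,1-\alpha\}\le2\alpha(1-\alpha)$. Changing one coordinate of $a$ changes $V(a)$ by at most $h$, so $h_A(a)>0$ implies $\kappa-h\le V(a)<\kappa$. Averaging over the copies proves the lemma. ∎

### A.6 Proof of Lemma 2

We use random coding. Each codeword is a coarse approximation of $w_G$ plus a Gaussian correction.

**The coarse approximation.** Let $I$ be a uniformly random subset of $G$, and let $(w'_i)_{i\in G}$ be a copy of $(w_i)_{i\in G}$. Take both independent of each other and of the clients. Put $\varrho^2=2|G|r$, and call $I$ *balanced* if $\|w_I-w_{G\setminus I}\|\le\varrho$. For every realization of the models,

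$$
\mathbb E_I\|w_I-w_{G\setminus I}\|^2=\sum_{i\in G}\|w_i\|^2\le|G|r .
$$

So $I$ is balanced with probability at least $1/2$.

Let $q_I=\mathbb P_{w'}(\|w'_I-w_{G\setminus I}\|\le\varrho)$ and $v=\beta/8$. Because the clients are independent, $q_I$ is also the conditional probability that $I$ is balanced, given $I$ and $(w_i)_{i\in G\setminus I}$. Hence

$$
\mathbb P(I\text{ is balanced and }q_I\le v)\le v .
$$

By Markov's inequality, outside a set of realizations of the models of probability at most $4v=\beta/2$, this event has probability at most $1/4$ over $I$. For the remaining realizations, $I$ is balanced with $q_I>v$ with probability at least $1/4$.

If $I$ is balanced and $\|w'_I-w_{G\setminus I}\|\le\varrho$, then $\|2w'_I-w_G\|\le3\varrho$. For the remaining realizations, therefore,

$$
\mathbb P_{I,w'}\big(\|2w'_I-w_G\|\le3\varrho\big)\ge v/4.\tag{16}
$$

**The correction.** Fix the data and models of $G$, and assume that (16) holds. Let $\pi$ be $\mu$ plus a unit mass at each training sample of $G$. Its total mass is at most $2N$. Define the symmetric set

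$$
\mathcal A=\big\{u\in\mathbb R^d:\ \pi\{z:|\langle\tilde z,u\rangle|>\varepsilon\}\le\eta\big\}.
$$

Since $\eta<1$, every $\hat w$ with $\hat w-w_G\in\mathcal A$ has the property required by the lemma.

Let $\xi\sim\mathcal N(0,\sigma^2\mathrm I_d)$ be independent of everything else, with $\sigma^2=\varepsilon^2/(10\Lambda)$. Then

$$
\mathbb E\,\pi\{z:|\langle\tilde z,\xi\rangle|>\varepsilon\}\le4Ne^{-5\Lambda}\le\eta/2,
$$

so $\mathbb P(\xi\in\mathcal A)\ge1/2$. We now apply the Gaussian shift argument used for covering numbers in [20]. By the symmetry of $\mathcal A$, for every $u\in\mathbb R^d$,

$$
\mathbb P(u+\xi\in\mathcal A)=e^{-\|u\|^2/(2\sigma^2)}\,\mathbb E\big[\mathbb 1_{\mathcal A}(\xi)\cosh(\langle u,\xi\rangle/\sigma^2)\big]\ge\tfrac12e^{-\|u\|^2/(2\sigma^2)}.
$$

Together with (16), this shows that the random codeword $2w'_I+\xi$ has the required property with probability at least

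$$
p_0=\frac v8\,e^{-9\varrho^2/(2\sigma^2)} .
$$

Draw $\lceil\log(2/\beta)/p_0\rceil$ independent codewords from this law, which does not depend on the realized data. Over the codebook and the clients together, the probability that no codeword has the required property is at most $\beta/2+\beta/2$. Some fixed codebook therefore fails with probability at most $\beta$. The logarithm of its size is at most $C\big(|G|r\Lambda+\log(e/\beta)\big)$. ∎
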